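# Privacy Amplification by Sparse Fitting: Central Guarantees for the Lasso on One-Shot Perturbed Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

In one-shot private regression, each of $n$ users adds Gaussian noise to a record and a server fits a sparse model. The fit is usually credited only with the privacy of the noisy data. We prove much stronger central $(\varepsilon,\delta)$ guarantees, in the range $\varepsilon\le1$, for outputs involving at most $s$ of the $p$ variables. First, let bounded labels be perturbed, and let the public, bounded design satisfy restricted eigenvalue and smoothness conditions. Then every thresholding procedure shrinks the privacy parameter by a factor $\sqrt{s/n}$, up to logarithms. This covers ISTA trajectories of any length and the Lasso path. Second, let the features also receive small noise of scale $\sigma$, with label noise at least as large as the label bound. For arbitrary bounded data and $s\ge\log(1/\delta)$, the exact Huber-loss Lasso then has parameter $O(\sigma^{-1}\sqrt{s\log(ep/s)\log(1/\delta)/n})$. Examples with $n\ge p$ show that both bounds for a single Lasso fit are sharp when $s\ge\log(p/\delta)$ and $\delta$ is small. An abstention rule turns the bounds into fully private estimators that remain accurate for $p\gg n$ under standard sparse models.

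**Keywords:** Sparse Linear Regression; Differential Privacy; Privacy Amplification; Input Perturbation; Lasso; ISTA

## 1 Introduction

The Lasso (Tibshirani, 1996) estimates a sparse linear model from $n$ observations on $p\gg n$ variables. Its error depends on $p$ only through a logarithm (Bickel et al., 2009), and it is routinely computed by thresholding iterations such as ISTA (Beck and Teboulle, 2009).

When the observations describe people, the simplest route to differential privacy (DP) is to perturb each record once and pass the result to an ordinary solver. Zhang and Pun (2026) study two such schemes, one perturbing labels and one perturbing whole records, and compare them with a centralized scheme that perturbs every gradient. They treat the solver as post-processing, so the fit inherits the guarantee of the noisy data. Yet the noisy data contain $n$ or $n(p+1)$ sensitive numbers, while the fit has few nonzero coefficients. We ask how private the fit actually is.

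### 1.1 Perturbation Paradigms and Related Works

Table 1 arranges the closest methods by where the noise enters.

**Table 1:** Perturbation paradigms for private regression.

| Noise enters | Reference | Calibrated to |
|---|---|---|
| Each record, local accounting | Zhang and Pun (2026) | Euclidean size of a record |
| Each user's quadratic loss | Fukuchi et al. (2017) | Euclidean size of a gradient, divided by $\sqrt n$ |
| The objective | Chaudhuri et al. (2011); Kifer et al. (2012) | Euclidean size of a gradient |
| Each score, independently | Dwork and Roth (2014); Qiao et al. (2021); Cai et al. (2021) | Number of selections |

*Local accounting* for whole records requires $n\gtrsim p$, even under sparsity (Zhu et al., 2024). Shuffling gives a stronger central guarantee (Erlingsson et al., 2019), but makes no use of sparsity.

*Input perturbation* with central accounting is the closest earlier work. Fukuchi et al. (2017) perturb the coefficients of each user's quadratic loss and reduce the analysis to objective perturbation. Their bounds are polynomial in $p$. For objective perturbation of the Lasso, Sakata and Tanzawa (2026) find that sparsity improves an on-average privacy measure under random designs.

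*Private selection*, including the sparse vector technique and one-shot top-$k$ selection, pays mainly for the selected items. These mechanisms give each score independent noise. *Stability methods* release an unperturbed support when it has a sufficient margin (Gu and Cai, 2026).

### 1.2 Research Gap and Contributions

These analyses do not apply to a sparse fit on once-perturbed data. Label noise produces $p$ correlated scores of rank at most $n$. Feature noise enters both the gradient and the Hessian, through residuals that depend on the fit. We treat both cases, always with $\varepsilon\le1$.

1. **Label noise (Theorem 5).** For labels bounded by $B$ and noise scale $\sigma$, the usual calibration gives a parameter of order $\varepsilon_0=B\sqrt{\log(1/\delta)}/\sigma$. On a regular public design, runs of any thresholding procedure that activate at most $s$ variables have parameter $O(\varepsilon_0\sqrt{s/n}\,\log(p/\delta))$. All iterates may be published, whatever their number. Hard thresholding and generalized linear models are included.
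2. **Record noise (Theorem 10).** Take small feature noise $\sigma$, label noise at least $B$, and $s\ge\log(1/\delta)$. On $s$-sparse outputs of the exact Huber-loss Lasso, the local scale $\sqrt p/\sigma$ is replaced by $\sqrt{s\log(ep/s)/n}/\sigma$. The data need only be bounded. The squared loss is covered on outputs of bounded $\ell_1$ norm.
3. **Accuracy and sharpness.** Under standard sparse models, the recalibrated schemes have errors logarithmic in $p$ (Corollaries 6 and 12). For entrywise bounded features, the centralized bound of Zhang and Pun (2026) is polynomial in $p$. Theorem 13 gives matching privacy lower bounds for a single fit, on examples with $n\ge p$.

The amplified guarantees protect against those who see the output. The server itself is constrained only by the local guarantee.

Section 2 fixes definitions, Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

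## 2 Preliminaries

Throughout, $1\le s\le p$, $0<\delta\le1/3$, and
$$\ell=\log(1/\delta),\qquad b_k=\sqrt{\log(e+p/k)}.$$
The quantity $kb_k^2$ increases with $k$, and $[p]$ has at most $\exp(3kb_k^2)$ signed subsets of size at most $k$. The letters $c,C$ denote positive absolute constants unless stated otherwise. We write $\|\cdot\|$ for the Euclidean norm and $\varphi_\sigma$ for the $\mathcal N(0,\sigma^2I)$ density on the relevant space.

### 2.1 Differential Privacy: Definitions and Release Rules

Adjacent datasets differ in one record. For label privacy, the design is public and they differ in one label.

**Definition 1.** A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-DP on a set $\mathcal O$* if
$$\Pr[\mathcal M(D)\in\mathcal A]\le e^\varepsilon\Pr[\mathcal M(D')\in\mathcal A]+\delta$$
for all adjacent $D,D'$ and all measurable $\mathcal A\subseteq\mathcal O$. Ordinary DP is the case where $\mathcal O$ is the whole range.

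Such a guarantee becomes ordinary DP if the server may return a symbol $\perp$. Rule (b) below is the random stopping device of Liu and Talwar (2019).

**Lemma 1** (Release rules). *Let $\mathcal M$ be $(\varepsilon,\delta)$-DP on $\mathcal O$, with $\varepsilon\le1$, and let $0<\gamma<1$. An attempt returns $\perp$ with probability $\gamma$. Otherwise it runs $\mathcal M$ and returns the result if it lies in $\mathcal O$.*

*(a) Making one attempt, and returning $\perp$ if the result is outside $\mathcal O$, is $(2\varepsilon/\gamma,2\delta)$-DP.*

*(b) Making independent attempts until one returns is $(2\varepsilon,4\delta/\gamma)$-DP.*

*Proof.* (a) The probability of $\perp$ is at least $\gamma$ and changes by at most $e^\varepsilon-1+\delta\le2\varepsilon+\delta$. Split any event into $\perp$ and its part in $\mathcal O$.

(b) An event $\mathcal A$ has probability $N/Z$, where
$$N=\gamma1\{\perp\in\mathcal A\}+(1-\gamma)\Pr[\mathcal M(D)\in\mathcal A\cap\mathcal O]$$
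and $Z\ge\gamma$ is the value of $N$ on the whole range. Use primes for $D'$. From $N\le e^\varepsilon N'+\delta$ and $Z'\le e^\varepsilon Z+\delta$ we get $N/Z\le e^\varepsilon(N'/Z')(e^\varepsilon+\delta/\gamma)+\delta/\gamma$. ∎

Rule (a) needs one report per user. Rule (b) needs fresh noise only if the first fit is rejected.

### 2.2 Sparse Linear Regression and Lasso

Given responses $\tilde y$ and $\lambda>0$, the Lasso minimizes
$$\frac1{2n}\|\tilde y-X\beta\|^2+\lambda\|\beta\|_1.\tag{1}$$

**Definition 2** (Regular design). A matrix $X\in[-1,1]^{n\times p}$ is *$(k,\phi,L)$-regular*, with $0<\phi\le L$, if

- $\|Xv\|^2/n\ge\phi\|v\|^2$ whenever $\|v_{T^c}\|_1\le3\|v_T\|_1$ for some $|T|\le k$;
- $\|Xv\|^2/n\le L\|v\|^2$ whenever $\|v\|_0\le k$.

These are the usual restricted eigenvalue and restricted smoothness conditions. We put $\kappa=L/\phi$. On such a design, a $k$-sparse minimizer of (1) is unique. Indeed, all minimizers have the same fit and the same $\ell_1$ norm, so their difference is a kernel vector in the cone.

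## 3 Algorithms and Theories

Both privacy proofs follow one plan. We bound a log-likelihood ratio from below by a linear score minus a small quadratic term. Since probabilities cannot exceed one, the same inequality forces the score to concentrate.

### 3.1 Label Perturbation with Thresholding

The following class is modeled on the polyhedral selection events of Lee et al. (2016).

**Definition 3** (Thresholding procedure). A *thresholding procedure of size $s$* is a measurable map from $\tilde y$ to $\perp$ or to a set $S$ with $|S|\le s$. In the latter case its *transcript* is $(S,X_S^\top\tilde y)$. We require the set of responses with any given transcript $(S,t)$, called its *fiber*, to be empty or of the form
$$\{\tilde y:\ X_S^\top\tilde y=t,\ \ X_j^\top\tilde y\in I_j(S,t)\text{ for all }j\notin S\}.$$
Here the $I_j(S,t)$ are intervals whose endpoints are measurable in $t$.

> **Algorithm 1: One-shot label perturbation**
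>
> **Client side.** Clip $y_i$ to $[-B,B]$ and add $\mathcal N(0,\sigma^2)$ noise to obtain $\tilde y_i$.
>
> **Server side.** Run a thresholding procedure of size $s$. Release its transcript, or any function of it, through Lemma 1.

**Proposition 2.** *In each case below, let $S$ be the union of all supports, replaced by $\perp$ if $|S|>s$. This is a thresholding procedure, and its transcript determines all the listed vectors.*

*(a) Any number of iterates, starting from zero, of*
$$\beta^{(k+1)}=\Pi\,\mathcal T_k\big(\beta^{(k)}+t_kX^\top(\tilde y-G(X\beta^{(k)}))\big).$$
*Here the steps $t_k$ and the measurable map $G$ are public, and $\Pi$ projects onto a centered Euclidean ball. The map $\mathcal T_k$ soft-thresholds at a public level or keeps a public number of largest magnitudes, with ties broken by index.*

*(b) On an $(s,\phi,L)$-regular design, the minimizers of (1) for one $\lambda$ or for an interval of values of $\lambda$.*

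*Proof.* The run restricted to the columns in $S$ depends only on $t=X_S^\top\tilde y$. The full run selects $S$ exactly when the restricted run uses every index of $S$ and no $j\notin S$ ever passes its threshold. Each of the latter conditions confines $X_j^\top\tilde y$ to an interval determined by $(S,t)$. ∎

The identity map $G$ gives the label-private ISTA of Zhang and Pun (2026). An inverse link gives a generalized linear model.

#### 3.1.1 Main Upper Bound

We first show that few scores narrowly miss their thresholds. The proof combines the normal cone argument of Nazarov (2003) with randomized constraints, in the spirit of Clarkson and Shor (1989).

Let $A$ have at most $p$ columns $a_j$, and let $P=\{r:\langle a_j,r\rangle\in I_j\text{ for all }j\}$ for closed intervals $I_j$. A *decomposition* of $Y$ is an identity $Y=r+A\beta$ with $r\in P$, where $\langle a_j,r\rangle$ is the right endpoint of $I_j$ if $\beta_j>0$ and the left endpoint if $\beta_j<0$. Then $r$ is the projection of $Y$ onto $P$. The *slack* of $j$ is the distance from $\langle a_j,r\rangle$ to the complement of $I_j$.

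**Lemma 3** (Few near misses). *Let $m\ge\max(s_0,1)$, and suppose $\phi\|v\|^2\le\|Av\|^2\le L\|v\|^2$ for all $2(s_0+m)$-sparse $v$. Put*
$$\eta=\frac{\phi}{16e^5b_m\sqrt L}.\tag{2}$$
*Let $Y\sim\mathcal N(\mu,I)$. With probability at most $(p+1)e^{-m}$, $Y$ has a decomposition in which $\|\beta\|_0\le s_0$ and at least $m$ indices outside the support have slack below $\eta$.*

*Proof.* Let $\mathcal H$ be the event that $\sum_{j\in T}|\langle a_j,Y-\mu\rangle|\le3mb_m\sqrt L$ for all $|T|=m$. A union bound over signed sets gives $\Pr(\mathcal H^c)\le e^{-m}$.

Fix $j_0\le p$. For disjoint $S,T$ with $|S|\le s_0$ and $|T|=m$, let $\mathcal F_{S,T}\subseteq\mathcal H$ be the event that the support is $S$ and that $T$ is exactly the set of indices in $[j_0]\setminus S$ with slack below $\eta$. Every bad outcome in $\mathcal H$ lies in such an event for some $j_0$. It therefore suffices to prove $\sum_{S,T}\Pr(\mathcal F_{S,T})\le e^{-m}$.

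Independently for each $j\le j_0$, let $\eta_j$ be zero with probability $1/2$ and uniform on $(0,\eta)$ otherwise. Shorten $I_j$ by $\eta_j$ at each finite end. Let $\mathcal G_U$ be the event that $Y$ has a decomposition with support $U$ for the new polyhedron. There is at most one $(s_0+m)$-sparse decomposition, so
$$\sum_{S,T}\Pr(\mathcal G_{S\cup T})\le2^{s_0+m}.\tag{3}$$

Put $\eta'=1/(b_m\sqrt L)$. For $Y\in\mathcal F_{S,T}$, choose $h\in\mathbb R^T$ with $0<|h_j|<\eta'$, where each $h_j$ points toward the nearer endpoint. Consider the map
$$(Y,h)\mapsto(Y',\eta_T)=\big(Y+A_Th,\ (\mathrm{slack}_j(Y))_{j\in T}\big).$$
If $\eta_j=0$ on $S$, then $Y'=r+A(\beta+h)$ is a decomposition for the shortened intervals, whatever the remaining $\eta_j$ are. Thus $\mathcal G_{S\cup T}$ holds at the image. The image also determines $r,\beta,h$, so the map is injective.

Let $P_S^\perp$ project orthogonally to the columns in $S$. Once all signs are fixed, $r=P_S^\perp Y+\text{const}$. The map is then affine, with absolute Jacobian $\det(A_T^\top P_S^\perp A_T)\ge\phi^m$. On $\mathcal H$ we have $\varphi_1(Y'-\mu)\ge e^{-4m}\varphi_1(Y-\mu)$. Changing variables gives
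$$\Pr(\mathcal G_{S\cup T})\ge2^{-s_0}\Big(\frac{\phi\eta'}{2e^4\eta}\Big)^m\Pr(\mathcal F_{S,T})=2^{-s_0}(8e)^m\Pr(\mathcal F_{S,T}).$$
Together with (3) and $s_0\le m$, this proves the claim. ∎

Next we move the noise without changing the transcript. Normalize by $A=X/\sqrt n$ and $Y=\tilde y/\sigma\sim\mathcal N(\mu,I)$, and rescale the intervals accordingly. Fix $\eta>0$ and $d\in\mathbb R^n$. For $Y$ with selected set $S$, put $\alpha_j=0$ on $S$ and
$$\alpha_j=\min\{\eta,\operatorname{dist}(\langle a_j,Y\rangle,I_j^c)\}\quad\text{for }j\notin S.$$
Let $v=v(Y)$ be the projection of $d$ onto $\{v:|\langle a_j,v\rangle|\le\alpha_j\text{ for all }j\}$. The optimality conditions give a vector $\pi$, chosen with smallest support, such that
$$u:=d-v=A\pi,\qquad\langle a_j,v\rangle=\operatorname{sign}(\pi_j)\,\alpha_j\ \text{ whenever }\pi_j\ne0.\tag{4}$$

**Lemma 4** (Transport within fibers). *There is a random variable $Z$ such that, for every $|t|\le1/2$ and every measurable set $\mathcal A$ of transcripts,*
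$$\Pr\nolimits_{\mu+td}(\mathcal A)\ge\mathbb E_\mu\Big[1_{\mathcal A}\exp\big\{tZ-t^2(\|u\|^2/2+\|\pi\|_0)\big\}\Big].$$

*Proof.* The map $Y\mapsto Y+tv(Y)$ sends each fiber into itself. To see that it is injective, suppose $Y+tv=Y'+tv'$ within a fiber, and put $h_j=\langle a_j,v-v'\rangle$. Then $|\alpha_j-\alpha_j'|\le|t||h_j|$. If $\pi_j>0$, then $h_j\ge\alpha_j-\alpha'_j\ge-|h_j|/2$, so $h_j\ge0$. The same argument gives $\pi_jh_j\ge0\ge\pi_j'h_j$ for all $j$. Hence
$$\|v-v'\|^2=\sum_j(\pi'_j-\pi_j)h_j\le0,$$
and $Y=Y'$.

Put $\bar A=P_S^\perp A$. Choose $T\subseteq\operatorname{supp}\pi$ indexing a basis of the span of the corresponding columns of $\bar A$. Since $v=P_S^\perp v$, condition (4) yields
$$v=P_{S\cup T}^\perp d+\bar A_T(\bar A_T^\top\bar A_T)^{-1}(\operatorname{sign}(\pi_j)\alpha_j)_{j\in T}.$$
Each $\alpha_j$ is piecewise affine in $\langle a_j,Y\rangle$, with slopes in $\{-1,0,1\}$. Break ties among supports, signs and bases in a fixed order. Each fiber then splits into finitely many measurable pieces on which $v$ is affine, with linear part $\bar A_T(\bar A_T^\top\bar A_T)^{-1}\Sigma\bar A_T^\top$. Here $\Sigma$ is diagonal with entries in $\{-1,0,1\}$. The Jacobian along the fiber is
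$$\det(I+t\Sigma)\ge\exp(t\operatorname{tr}\Sigma-t^2\|\pi\|_0).$$
Moreover,
$$\varphi_1(Y+tv-\mu-td)=\varphi_1(Y-\mu)\exp\big(t\langle Y-\mu,u\rangle-t^2\|u\|^2/2\big).$$
Change variables on each fiber and integrate over transcripts. The claim follows with $Z=\langle Y-\mu,u\rangle+\operatorname{tr}\Sigma$. ∎

**Theorem 5** (Amplification of label noise). *Consider a thresholding procedure of size $s$ applied to the noisy labels of Algorithm 1, and put*
$$m=\lceil3sb_s^2+\log(4p/\delta)\rceil.$$
*For the Lasso at a single $\lambda$, one may instead take $m=s+\lceil\log(4p/\delta)\rceil$. Suppose that $X$ is $(\lceil4\kappa m\rceil,\phi,L)$-regular. There is an absolute constant $C_0$ such that the transcript is $(\varepsilon,\delta)$-label-DP on all outputs other than $\perp$ whenever*
$$C_0\frac{L}{\phi^{3/2}}\,\frac B\sigma\sqrt{\frac{m\,b_m^2\,\ell}{n}}\le\varepsilon\le1.\tag{5}$$

*Proof.* Take $\eta$ from (2), and let $N=\{j:\alpha_j<\eta\}$. We first claim that a transcript with $|N|>2m$ occurs with probability at most $\delta/2$.

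For a single Lasso fit, the optimality conditions give a decomposition for the intervals $[-\lambda\sqrt n/\sigma,\lambda\sqrt n/\sigma]$. Lemma 3 applies with $s_0=s$. For a general procedure, fix $S$ and condition on $A_S^\top Y$. The projected columns $P_S^\perp a_j$, $j\notin S$, inherit the sparse eigenvalue bounds. Apply Lemma 3 to $P_S^\perp Y$ with $s_0=0$, and sum over the at most $\exp(3sb_s^2)$ sets $S$. This proves the claim.

Changing one label changes $\mu$ by $\theta d$, where $\theta=4B/(\eta\sigma\sqrt n)$ and $\|A^\top d\|_\infty\le\eta/2$. Let $\mathcal G$ be the event that there is a transcript and $|N|\le2m$. By (4),
$$\|u\|^2=\langle d,A\pi\rangle-\sum_j\alpha_j|\pi_j|\le\frac\eta2\big(\|\pi_N\|_1-\|\pi_{N^c}\|_1\big).$$
On $\mathcal G$, the restricted eigenvalue condition therefore gives $\|u\|^2\le\eta^2|N|/(4\phi)$.

Every $j\in\operatorname{supp}\pi\setminus N$ has $|\langle a_j,u\rangle|\ge\eta/2$. Any $k\le\lceil4\kappa m\rceil$ such indices satisfy $k\eta^2/4\le L\|u\|^2$, so there are at most $\kappa|N|$ of them. Since $\eta^2\le\phi$,
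$$\|u\|^2/2+\|\pi\|_0\le Q:=5\kappa m\quad\text{on }\mathcal G.$$

Lemma 4, applied to the set of all transcripts, gives $\mathbb E_\mu[1_{\mathcal G}e^{-tZ}]\le e^{Qt^2}$ for $0\le t\le1/2$. Markov's inequality with $t=\sqrt{\log(2/\delta)/Q}$ yields
$$\Pr\big(\mathcal G,\ Z<-2\sqrt{Q\log(2/\delta)}\big)\le\delta/2.$$
For large $C_0$, (5) implies $3\theta\sqrt{Q\log(2/\delta)}\le\varepsilon\le1$. Lemma 4 with $t=\theta$ now gives $\Pr_{\mu+\theta d}(\mathcal A)\ge e^{-\varepsilon}(\Pr_\mu(\mathcal A)-\delta)$. ∎

**Corollary 6** (Error under label privacy). *Let $y=X\beta^*+w$, with $w\sim\mathcal N(0,\sigma_w^2I)$, $\|\beta^*\|_0\le s^*$ and $s^*\ge\log(p/\delta)$. Let $s=\lceil36\kappa s^*\rceil\le p$, and let $X$ satisfy the condition of Theorem 5 for a single Lasso fit. Given $\varepsilon\le1$, take the smallest $\sigma$ allowed by (5) and $\lambda=4\sqrt{(\sigma_w^2+\sigma^2)\log p/n}$. The Lasso released through Lemma 1(b) is $(2\varepsilon,4\delta/\gamma)$-label-DP. With probability at least $1-\gamma-2/p-\Pr(\|y\|_\infty>B)$,*
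$$\|\hat\beta-\beta^*\|\le C_{\phi,L}\Big(\sigma_w\sqrt{\frac{s^*\log p}n}+\frac{Bs^*\log p\,\sqrt\ell}{n\varepsilon}\Big).$$

*Proof.* With the stated probability, the first fit is computed, no label is clipped, and $\|X^\top(\tilde y-X\beta^*)\|_\infty/n\le\lambda/2$. Put $\Delta=\hat\beta-\beta^*$. The basic Lasso inequality (Zhang and Pun, 2026, Lemma 7) places $\Delta$ in the cone and gives $\|X\Delta\|^2/n\le3\lambda\sqrt{s^*}\|\Delta\|$. Hence $\|\Delta\|\le3\lambda\sqrt{s^*}/\phi$ and $\|X\Delta\|^2/n\le9\lambda^2s^*/\phi$.

Each selected $j$ has $|X_j^\top X\Delta|/n\ge\lambda/2$. Restricted smoothness bounds their number by $36\kappa s^*$, so the fit is released. ∎

### 3.2 Record Perturbation with the Lasso

When the features are private, the privacy proof cannot assume a regular design. We scale the features into $[-1,1]$ and measure labels in units of the label noise, which is assumed to be at least the label bound.

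For $\tau\in[8,\infty]$, let $\psi$ clip to $[-\tau,\tau]$ and put $\rho(t)=\int_0^t\psi$. This is the Huber loss, and $\tau=\infty$ gives the squared loss.

> **Algorithm 2: One-shot record perturbation**
>
> **Client side.** Clip every entry of $(x_i,y_i)$ to $[-1,1]$. Send $\tilde x_i=x_i+\sigma z_i$ and $\tilde y_i=y_i+\zeta_i$, with independent standard Gaussian $z_i,\zeta_i$.
>
> **Server side.** With $\Lambda=n\lambda$, compute a minimizer $\hat\beta$ of $\sum_i\rho(\tilde y_i-\tilde x_i^\top\beta)+\Lambda\|\beta\|_1$. Release it through Lemma 1, with $\mathcal O=\{\|\beta\|_0\le s,\ \|\beta\|_1\le M\}$.

#### 3.2.1 Main Upper Bound

Until Corollary 11, $X,y,\tilde X,\tilde y$ refer to the first $n-1$ records. For a fixed convex, $C^1$, piecewise quadratic function $q$, consider
$$\min_\beta\ \sum_{i<n}\rho(\tilde y_i-\tilde x_i^\top\beta)+q(\beta)+\Lambda\|\beta\|_1.\tag{6}$$
For $\beta$ with support $S$ and sign vector $\xi$, write
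$$r=\tilde y-\tilde X\beta,\qquad\psi=\psi(r),\qquad\bar\psi=\psi/\|\psi\|,\qquad\nu=\sigma\|\psi\|,$$
$$H_0=\tilde X_S^\top\operatorname{diag}(1\{|r_i|<\tau\})\tilde X_S,\qquad H=H_0+\nabla^2_{SS}q(\beta).$$
Optimality means that $\tilde X_j^\top\psi-\partial_jq(\beta)$ equals $\Lambda\xi_j$ on $S$ and lies in $[-\Lambda,\Lambda]$ elsewhere. Call a minimizer *nondegenerate* if these inequalities are strict, $r\ne0$, the objective is twice differentiable in $\beta_S$, and $H\succ0$. By convexity it is then the only minimizer.

We compute the law of the enlarged output $V=(\beta,r,U)$, where $U=(I-\bar\psi\bar\psi^\top)\tilde X$. Given $q$ and $\Lambda$, it determines
$$\tilde X_S=U_S+\frac{\bar\psi\,(\Lambda\xi_S+\nabla_Sq(\beta))^\top}{\|\psi\|},\qquad\tilde y=r+\tilde X_S\beta_S.\tag{7}$$
Let $F(\mu,a)=\Pr(|\mu+g|<a)$ for $g\sim\mathcal N(0,1)$. The next identity is of Kac–Rice type (Azaïs and Wschebor, 2009).

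**Lemma 7** (Density of the fit). *On the event that (6) has a nondegenerate minimizer, $V$ has density*
$$f(V)=\frac{\det H}{\|\psi\|^{|S|}}\,\varphi_\sigma(\tilde X_S-X_S)\,\varphi_1(\tilde y-y)\prod_{j\notin S}\varphi_\sigma\big(U_j-(I-\bar\psi\bar\psi^\top)X_j\big)F(\mu_j,\Lambda/\nu),\tag{8}$$
*where $\mu_j=(X_j^\top\psi-\partial_jq(\beta))/\nu$. The reference measure is $d\beta_S\,dr\,dU$, summed over $S$, with the columns of $U$ ranging over $\psi^\perp$. In particular, $\int f\le1$. Almost surely, every minimizer with $r\ne0$ and $H_0\succ0$ is nondegenerate.*

*Proof.* Fix $(S,\xi)$ and put $G=\tilde X_S^\top\psi-\nabla_Sq-\Lambda\xi_S$. Where $r_1\ne0$, solve $G=0$ for the first row $\tilde x_{1S}$ of $\tilde X_S$. The data $(\tilde X,\tilde y)$ become a locally Lipschitz function $\Theta$ of $\beta_S$, $r$ and the other entries of $\tilde X$. Its domain and range have equal dimension.

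To find its Jacobian, start from the variables $(\beta_S,r,\tilde X)$. Replacing $r$ by $\tilde y$ and then $\beta_S$ by $G$ has absolute Jacobian $\det H$. Replacing $\tilde x_{1S}$ by $G$ instead has absolute Jacobian $|\psi_1|^{|S|}$. Both new lists of variables contain $G$, so $|\det\nabla\Theta|=\det H/|\psi_1|^{|S|}$ almost everywhere.

By uniqueness, $\Theta$ is injective on the points giving nondegenerate minimizers, and we may change variables. For fixed $(\beta,r)$ and $j\in S$,
$$|\psi_1|^{-1}d\tilde x_{2j}\cdots d\tilde x_{n-1,j}=\|\psi\|^{-1}dU_j.$$
For $j\notin S$, integrating $\bar\psi^\top\tilde X_j$ over its feasible interval gives the factor $F$. This yields (8).

Finally, cover $\{r\ne0\}$ by the charts $\{r_i\ne0\}$. In each chart, a zero residual, a failure of second differentiability, or an equality off $S$ occurs on a null set. Locally Lipschitz maps send these to null sets of data. ∎

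The noise itself supplies restricted curvature, by a small-ball argument (Mendelson, 2015).

**Lemma 8** (Curvature from noise). *Let $q\ge0$, $q(0)\le n/2$ and $n\ge Csb_s^2$. With probability at least $1-Ce^{-cn}$, every $s$-sparse minimizer of (6) satisfies*
$$c\sqrt n\le\|\psi\|\le3\sqrt n,\qquad\sigma\|\beta\|\le64,\qquad H_0\succeq cn\sigma^2I.\tag{9}$$

*Proof.* For fixed $(v,v_0)\ne0$, each index $i$ satisfies
$$|\tilde x_i^\top v-v_0\tilde y_i|>\tfrac18\sqrt{\sigma^2\|v\|^2+v_0^2}\tag{10}$$
with probability at least $0.9$. As $v$ ranges over $s$-sparse vectors, these events induce at most $\binom ps(2en/(s+2))^{2s+4}$ patterns on $2n$ points. The Vapnik–Chervonenkis inequality, whose symmetrization proof needs only independence, bounds the probability of a uniform deviation $0.15$ by this number times $Ce^{-cn}$. So, with the stated probability, (10) holds for at least three quarters of the indices, simultaneously for all such $(v,v_0)$.

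With the same order of failure probability, $\|\tilde y\|^2\le8n$. Comparison with $\beta=0$ then gives $\sum_i\rho(r_i)\le9n/2$. Hence $\|\psi\|^2\le9n$, and at least three quarters of the residuals satisfy $|r_i|<8$.

Taking $(v,v_0)=(\beta,1)$ in (10) gives the lower bound on $\|\psi\|$ and the bound on $\|\beta\|$. Taking $v_0=0$ gives $v^\top H_0v\ge(n-1)\sigma^2\|v\|^2/128$. ∎

The last lemma controls the unselected variables.

**Lemma 9** (Truncated Gaussians). *Let $a>0$ and $b\ge1$, and put $\omega=\Pr(|\mu+g|>a-1/b\mid|\mu+g|<a)$. There is a number $\alpha$, depending on $\mu,a,b$, such that*
$$\log\frac{F(\mu+t,a)}{F(\mu,a)}\ge\alpha t-2b^2\omega t^2\quad\text{for }|t|\le\frac1{2b},\tag{11}$$
$$\log\frac{F(\mu,a+h)}{F(\mu,a)}\ge c(\omega-e^{-b^2})\quad\text{for }h\ge\frac1b.\tag{12}$$

*Proof.* Put $\chi(x)=(1-b(a-|x|))_+$. The map $x\mapsto x+t(1-\chi(x))$ is an increasing bijection of $(-a,a)$. Changing variables and applying Jensen's inequality bounds the left side of (11) below by the conditional mean of
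$$t\chi(x)(x-\mu)-t^2\chi(x)^2/2+\log(1-t\chi'(x)),\qquad x=\mu+g.$$
Both $\chi$ and $\chi'$ vanish outside a set of conditional probability $\omega$. Now use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$.

For (12), assume $\mu\ge0$ by symmetry. The interval $J=(\max(0,a-1/b),a)$ has conditional probability at least $\omega/2$. If $a-\mu\le3b$, translating $J$ to the right by its length multiplies the density by at least $e^{-7/2}$. The ratio in (12) is then at least $1+e^{-7/2}\omega/2$. If $a-\mu>3b$, then $F(\mu,a)\ge1/2$ and $\omega\le4\Pr(g>2b)\le e^{-b^2}$, so (12) is trivial. ∎

**Theorem 10** (Amplification of record noise). *Put*
$$k=s+\ell,\qquad R=1+\sigma\sqrt{\log(p/\delta)},\qquad\Gamma=\min\{\tau,\sqrt\ell+RM\}.$$
*There is an absolute constant $C_0$ such that, for every $\lambda>0$, the fit $\hat\beta$ in Algorithm 2 is $(\varepsilon,\delta)$-DP on $\mathcal O$ whenever*
$$C_0\frac{\Gamma R}\sigma\sqrt{\frac{k\,b_k^2\,\ell}n}\le\varepsilon\le1.\tag{13}$$
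*For $\tau=8$, one may take $M=\infty$.*

*Proof.* Write $b=b_k$. Condition (13) implies $n\ge C_0^2kb^2\ell$.

Let the datasets differ in the last record. Use the same noise for that record in both, and condition on it. Outside probability $\delta/10$, its two noisy versions $(x,\upsilon)$ and $(x',\upsilon')$ have features bounded by $CR$ and labels bounded by $C\sqrt\ell$.

Let $q,q'$ be their losses, and let $f,f'$ be the corresponding densities (8). Let $\mathcal G$ be the set of $V$ with $|S|\le s$ that satisfy (9) when (7) is evaluated at $(q,\Lambda)$. By Lemmas 7 and 8, under the first dataset an $s$-sparse fit is nondegenerate and has $V\in\mathcal G$, outside probability $\delta/10$.

*A comparison inequality.* Let $f_{u,h}$ be the density for $q(\beta)-u^\top\beta$ and penalty $\Lambda+h$. Fix $V\in\mathcal G$ and put $d=(h\xi_S-u_S)/\nu$. In (7), $\tilde X_S$ changes by $\sigma\bar\psi d^\top$ and $\tilde y$ changes by $\sigma(\beta_S^\top d)\bar\psi$. The logarithm of the Gaussian factors therefore changes by
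$$-W^\top d-\tfrac12\|d\|^2-\tfrac12\sigma^2(\beta_S^\top d)^2,\qquad W=\sigma^{-1}(\tilde X_S-X_S)^\top\bar\psi+\sigma\langle\bar\psi,\tilde y-y\rangle\beta_S.$$

For a matrix $J$ of full column rank, projecting onto its range shows that
$$\det\big((J+wd^\top)^\top(J+wd^\top)\big)\ge\det(J^\top J)(1+d^\top J^+w)^2.$$
Both $H$ and $H_0$ change in this way, with $\|w\|\le\sigma$ and $\|J^+\|\le C/(\sigma\sqrt n)$. Each determinant is thus multiplied by at least $(1-C\|d\|/\sqrt n)^2$ when $\|d\|\le c\sqrt n$. For such $d$, using $\sigma\|\beta\|\le64$,
$$\log\frac{f_{u,h}}f\ge-W^\top d-C\|d\|^2-\frac Cn+\sum_{j\notin S}\log\frac{F(\mu_j+u_j/\nu,(\Lambda+h)/\nu)}{F(\mu_j,\Lambda/\nu)}.\tag{14}$$
Every application below has $\|d\|^2\le Csb^2$, so the restriction on $d$ holds.

*Control of the selected variables.* Fix $(S,\xi)$. Take $u=b\sigma\sqrt n\,\xi$ and $h=0$, and restrict the program to the coordinates in $S$. This replaces the factors $F$ in $f_{u,0}$ by one, and the resulting density still integrates to at most one. By (14), where $\xi_S^\top W\ge0$ that density is at least $f\exp(b\,\xi_S^\top W/3-Ckb^2)$. There are at most $e^{3kb^2}$ signed supports. After removing from $\mathcal G$ a set of $f$-measure at most $\delta/10$, we may therefore assume
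$$\xi_S^\top W\le Ckb.$$

*Control of the unselected variables.* Let $\omega_j$ be the quantity in Lemma 9 for $(\mu_j,\Lambda/\nu)$. Take $u=0$ and $h=3\sigma\sqrt n/b$, so that $1/b\le h/\nu\le C/b$. Since $pe^{-b^2}\le k$, inequalities (12) and (14) give
$$\log(f_{0,h}/f)\ge c\sum_{j\notin S}\omega_j-Ck.$$
Because $\int f_{0,h}\le1$, removing another set of measure at most $\delta/10$ ensures $\sum_j\omega_j\le Ck$.

*Control of the score.* By (11) and (14), there is now a vector $Z(V)\in\mathbb R^p$ such that
$$\log\frac{f_{u,0}}f\ge\langle Z,u\rangle-\frac{Ckb^2\|u\|_\infty^2}{n\sigma^2}-\frac Cn\tag{15}$$
for every remaining $V$ and every $u$ with $\|u\|_\infty\le c\sigma\sqrt n/b$. Take $u=\pm tx$ and $u=\pm tx'$, where $t=c\sigma\sqrt{n\ell/k}/(bR)$. Markov's inequality and $\int f_{u,0}\le1$ show that, outside measure $\delta/10$,
$$|\langle Z,x\rangle|+|\langle Z,x'\rangle|\le\frac{CR}\sigma\sqrt{kb^2\ell/n}.$$

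*Replacement of the record.* At a remaining $V$ with $\beta\in\mathcal O$, put
$$u=\nabla q(\beta)-\nabla q'(\beta)=\psi(\upsilon'-x'^\top\beta)\,x'-\psi(\upsilon-x^\top\beta)\,x.$$
Both coefficients are at most $C\Gamma$ in absolute value, so (13) makes $u$ admissible in (15). That inequality is pointwise, so $u$ may depend on $V$.

The values $f'(V)$ and $f_{u,0}(V)$ differ only through the Hessian of the last loss. We have $\nabla^2q'\succeq0$ and $\det H\le\det H_0\,(1+CsR^2/(n\sigma^2))$. Applying the determinant comparison to $H_0$ therefore gives (15) for $f'/f$, with an additional loss $CsR^2/(n\sigma^2)$.

Set $\theta=\Gamma R\sigma^{-1}\sqrt{kb^2/n}\ge n^{-1/2}$. For large $C_0$,
$$\log(f'/f)\ge-C(\theta\sqrt\ell+\theta^2)\ge-\varepsilon.$$
Integrate over $\beta\in\mathcal A\subseteq\mathcal O$ and average over the last record's noise. The discarded probability is below $\delta$. ∎

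Randomness already present in the data has the same effect. The next statement is a distributional guarantee in the sense of Bhaskar et al. (2011).

**Corollary 11** (No added noise). *Let the first $n-1$ records be i.i.d. centered Gaussian vectors with covariance at least $\operatorname{diag}(\sigma^2I_p,1)$ and label variance at most 4. Under (13), the fit on the raw data satisfies the inequality of Definition 1 on $\mathcal O$ for any two values of the last record in $[-1,1]^{p+1}$. The probability is over the other records.*

*Proof.* Write each Gaussian record as an independent sum of $(x_i,y_i)$ and $(\sigma z_i,\zeta_i)$, and condition on the first summands. The proof above used boundedness of these records only to obtain $\|\tilde y\|^2\le8n$. That event still fails with overall probability at most $e^{-cn}$. ∎

**Corollary 12** (Error under record privacy). *Let the records be i.i.d. with $y=x^\top\beta^*+w$ and $\mathbb Ey^2\le1$, where $w$ is symmetric and independent of $x\in[-1,1]^p$. Suppose $\mathbb E(x^\top v)^2\ge\phi$ and $\|x^\top v\|_{\psi_2}\le K$ for all unit $v$. Let $\|\beta^*\|_0\le s^*$, $\ell\le s^*\le cp$, $\varepsilon\le1$ and*
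$$n\ge Cs^*\ell\log p\,\log(p/\delta)/\varepsilon^2.$$
*For suitable $s,\sigma,\lambda$, Algorithm 2 with $\tau=8$, $M=\infty$ and Lemma 1(b) is $(2\varepsilon,4\delta/\gamma)$-DP. With probability at least $1-\gamma-C/p-\Pr(\max_i|y_i|>1)$,*
$$\|\hat\beta-\beta^*\|\le C\Big(\sqrt{\frac{s^*\log p}n}+\frac{s^*\ell\log p}{n\varepsilon^2}\Big).$$
*Here and in the proof, the constants depend on $\phi$ and $K$.*

*Proof.* Take $s=\lceil Cs^*\rceil$, $\sigma^2=Cs^*\ell\log p/(n\varepsilon^2)$ and $\lambda=C(\sqrt{\log p/n}+\sigma^2/\sqrt{s^*})$. The sample size condition gives (13) and makes $\sigma$ and $\lambda\sqrt{s^*}$ small. It suffices to analyze the first fit without clipping.

Put $r^*_i=w_i+\zeta_i-\sigma z_i^\top\beta^*$ and $g=\tilde X^\top\psi(r^*)/n$. Symmetry and Gaussian integration by parts give $\mathbb Eg=-\sigma^2\mathbb E[\psi'(r_1^*)]\beta^*$. This vector is supported on $S^*=\operatorname{supp}\beta^*$ and has norm at most $\sigma^2/\sqrt\phi\le\lambda\sqrt{s^*}/2$. Sub-Gaussian concentration gives $\|g-\mathbb Eg\|_\infty\le\lambda/2$ with probability $1-1/p$. For $\Delta=\hat\beta-\beta^*$, optimality then implies
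$$0\le\mathcal D:=\tfrac1n\langle\psi(r^*)-\psi(r^*-\tilde X\Delta),\tilde X\Delta\rangle\le\tfrac52\lambda\sqrt{s^*}\|\Delta\|-\tfrac12\lambda\|\Delta\|_1.$$
If $\Delta\neq0$, the unit vector $v=\Delta/\|\Delta\|$ thus satisfies $\|v\|_1\le5\sqrt{s^*}$.

Choose a constant $T$ such that $\mathbb E\min\{(x^\top v)^2,T^2\}\ge\phi/2$ for all unit $v$. Term by term,
$$\mathcal D\ge\|\Delta\|\min\{\|\Delta\|,4/T\}\cdot\frac1n\sum_i1\{|r_i^*|\le4\}\min\{(\tilde x_i^\top v)^2,T^2\}.$$
For fixed $v$, the last average has mean at least $3\phi/16-\sigma^2\ge\phi/8$. This uses $\Pr(|r_1^*|\le4)\ge3/4$ and the independence of $r_1^*$ and $x_1$. Symmetrization, contraction and bounded differences bound its deviation by $C\sqrt{s^*\log p/n}\le\phi/16$, uniformly over $\|v\|_1\le5\sqrt{s^*}$, with probability $1-1/p$. Hence $\|\Delta\|\le40\lambda\sqrt{s^*}/\phi$ and $\mathcal D\le100\lambda^2s^*/\phi$.

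Finally, $h=\psi(r^*)-\psi(r^*-\tilde X\Delta)$ satisfies $\|h\|^2\le n\mathcal D$. Each selected $j\notin S^*$ has $|\tilde X_j^\top h|\ge n\lambda/2$. With probability $1-1/p$, every $s$-column submatrix of the sub-Gaussian matrix $\tilde X$ has norm at most $C\sqrt n$ (Vershynin, 2018, with a union bound). At most $Cs^*$ variables are therefore selected, and the fit is released. ∎

## 4 Lower Bounds

Both bounds for a single fit have the correct dependence on $s$, $p$, $\delta$ and $\sigma\sqrt n$ in the following examples. The match requires $s\ge\log(p/\delta)$ for Theorem 5 and $s\ge\ell$ for Theorem 10.

**Theorem 13.** *There are absolute constants $c,\delta_0>0$ with the following property. Let $\delta\le\delta_0$, $\ell\le s\le p$, $B=1$ and $\sigma=1/(\theta\sqrt n)$, where*
$$\delta^{1/4}\le\varepsilon_*:=\theta\,b_s\sqrt{s\ell}\le c.$$
*In each case below, for some $\lambda$ the fit is not $(c\varepsilon_*,\delta)$-DP on the $s$-sparse vectors.*

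*(a) The Lasso with label noise, where $n\ge p$ is a power of two and $X$ consists of $p$ columns of the Sylvester–Hadamard matrix.*

*(b) The fit in Algorithm 2 with $\tau=8$, for fixed $p,s,\delta,\theta$ and all sufficiently large $n$.*

*Proof.* Let $g\sim\mathcal N(0,I_p)$, and choose $a$ so that $\Pr(|g_1|>a)=s/(2p)$. Then $a\ge cb_s$. Let $\beta$ be the soft thresholding of $g$ at $a$, with support $S$ and signs $\xi$. Put $T=\sum_{j\in S}(\beta_j+a\xi_j)$ and
$$\mathcal A=\Big\{|S|\le s,\quad T\ge cb_s\sqrt{s\ell},\quad\textstyle\sum_j\beta_j\le C\sqrt{s\ell}\Big\}.$$

With probability at least $1/2$, we have $s/4\le|S|\le s$. Condition on such an $S$. For small $c$, the reverse Chernoff bound gives $\sum_j\xi_j\ge c\sqrt{s\ell}$ with probability at least $\delta^{1/4}/C$. Given such signs, $\sum_j\beta_j\ge0$ with probability at least $1/2$, by pairing opposite signs. Given only $S$, the $\beta_j$ are independent, symmetric and sub-Gaussian, so the last condition fails with probability at most $\delta$. Hence $\Pr(\mathcal A)\ge\sqrt\delta$.

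Apply Lemma 9 with $\mu=0$ and $b=b_s$. Letting $h\to\infty$ in (12) gives $\omega\le Cs/p$. Since $F(\cdot,a)$ is even, (11) holds with $\alpha=0$. Thus shifting $g$ by $t\mathbf1$, with $|t|\le1/(2b_s)$, multiplies the density of $\beta$ on $\mathcal A$ by at least
$$\exp(tT-Csb_s^2t^2).\tag{16}$$

(a) Compare $y=0$ with $y=(1,0,\dots,0)$. For suitable $\lambda$, the fit is a multiple of $\beta$ with $g=X^\top\tilde y/(\sigma\sqrt n)$, and the shift is $t=\theta$. By (16), the probability of $\mathcal A$ grows by a factor $e^{c\varepsilon_*}$. Any valid $\varepsilon$ therefore satisfies $e^\varepsilon\ge e^{c\varepsilon_*}-\sqrt\delta$. Since $\sqrt\delta\le\delta_0^{1/4}\varepsilon_*$, the claim follows.

(b) Let all records be zero except the last, which is $(0,0)$ or $(\mathbf1,1)$. Put $v_1=\mathbb E\psi'(\zeta)$, $v_2^2=\mathbb E\psi(\zeta)^2$ and $\Lambda=v_2a/\theta$. By Taylor expansion and the central limit theorem, the objective converges in distribution, up to an additive constant, to
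$$w\mapsto\frac{v_1}{2\theta^2}\|w\|^2-\frac{v_2}\theta g^\top w+\rho(y_n+\zeta-x_n^\top w)+\Lambda\|w\|_1.$$
Convexity gives convergence of the minimizers, as in Knight and Fu (2000), and of the gradients of the smooth parts. The limiting optimality inequalities are almost surely strict, so the signs converge too. It therefore suffices to compare the probabilities of $\mathcal A$ in the limit, with $\beta=v_1w/(\theta v_2)$.

For the record $(\mathbf1,1)$, $\beta$ is the soft thresholding of $g+t\mathbf1$, where $t=\theta\psi(1+\zeta-\mathbf1^\top w)/v_2$. Since $t$ is nonincreasing in $\mathbf1^\top\beta$, its dependence on $\beta$ can only increase the Jacobian. So (16) holds given $\zeta$.

On $\mathcal A$ we have $\mathbf1^\top w\le C\varepsilon_*\le1/2$. Hence $\mathbb E_\zeta t\ge c\theta$, while $|t|\le C\theta$. Jensen's inequality again gives a density ratio of at least $e^{c\varepsilon_*}$, and we conclude as in (a). ∎

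## 5 Conclusion

Post-processing invariance can greatly understate the privacy of a sparse fit. Under label noise on a regular design, an entire thresholding run is charged for the variables it activates, regardless of its length. Under record noise, sparse Huber-loss Lasso solutions enjoy a similar amplification on arbitrary bounded data. One-shot perturbation can therefore serve as a central mechanism when $p\gg n$.

### 5.1 Limitations and future work

The regularity condition in Theorem 5 concerns only public data, but is hard to certify in general. For general procedures, a logarithmic gap to the lower bound remains. Our accuracy results and Theorem 10 concern exact minimizers, and a finite-iteration version under record noise is left open.

The second term of Corollary 12 comes from attenuation bias and scales as $\varepsilon^{-2}$. We do not claim that it is optimal. The release rules abstain with positive probability, and the number of attempts in Lemma 1(b) must stay hidden. The constants are not optimized for deployment.
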